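# The Sample Size for Inferring a Binary Linear Code on an Arbitrary Additive Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—Independent uniform words of an unknown binary linear code $C$, of length $N$ and dimension $k$, are received through an additive channel. The noise is independent from word to word, and its law within a word is arbitrary. Let $\kappa(C)$ be the least increase of output entropy per added dimension among the linear codes properly containing $C$. For each fixed $\kappa>0$, we prove that $k/\kappa+o(N)$ noisy patterns identify exactly, with high probability, every code with $\kappa(C)\ge\kappa$. The code need not be decodable, and the channel may be an unknown member of a given list of at most $2^{N/\log N}$ channels. For uniformly random linear codes we prove a matching converse. This determines their sample size to first order on every sequence of additive channels, at all but countably many rates. For these codes we also determine, up to $o(N^2)$, the entropy left after any linear number $P\ge k$ of patterns. The results concern the amount of data, not the running time.

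**Keywords**—Linear code, Noisy data, Code reconstruction, Sample size, Polynomial Freiman–Ruzsa theorem.

## 1. INTRODUCTION

A receiver that has not been told the sender's code must infer it from the channel output. Without noise, a linear code of dimension $k$ is spanned by slightly more than $k$ random codewords. With noise, two questions arise.

**QUESTION 1.** How many noisy patterns take the place of these $k$ codewords?

**QUESTION 2.** How much of the code remains unknown when fewer are available?

Rampone [1] studied the inference problem on the binary symmetric channel (BSC). His method clusters the patterns around the individual codewords, so its sample size is exponential in $k$. Algorithms that look for parity checks are given in [2,3].

The closest earlier work is that of Cluzeau and Tillich [4]. They bound the sample size from below by the entropy of the code divided by the information in one pattern, and show that the sample size is logarithmic for LDPC codes. Singh, Krishnan and Yardi [5] give guarantees on the BSC in terms of the distance between words of different candidate codes. Related models, in which whole samples are replaced, appear in [6,7]. We know of no earlier determination of the sample size for general noise.

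Let $g(V)$ be the entropy of a noisy word of the code $V$. Our answer to Question 1 is

$$P^*(C)=\max_{V\supsetneq C}\ \frac{k\,\dim(V/C)}{g(V)-g(C)}. \tag{1}$$

The numerator is about the number of bits needed to locate $C$ inside $V$, and the denominator bounds what one pattern contributes to that task. For random codes, the term $V=\mathbb F_2^N$ corresponds to the bound of [4]. Other terms can be larger.

Theorem 1 shows that, when the bound is linear in $N$, these counting obstructions are the only ones, for every code and every additive channel. Theorem 2 is the converse for random codes. Theorem 3 answers Question 2 for random codes.

The main tool is the entropic polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [8], which was previously applied to Reed–Muller codes in [9]. Our exchange of clean for noisy samples is modelled on the comparison of channels in [10]. The idea of weakening correlations by revealing a few clean observations is borrowed from [11].

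Section 2 describes the model. Sections 3 and 4 prove the upper and lower bounds. Section 5 evaluates (1) in some examples.

## 2. CHANNELS AND SUPERCODES

Put $G=\mathbb F_2^N$. A *code* is a subspace of $G$. Entropies are in bits and $\log$ has base 2.

An *additive channel* is the law $\nu$ of a pair $(Z,S)$, where $Z\in G$ is the error pattern and $S$ is a finitely valued state seen by the receiver, possibly constant. A *clean word* of $C$ is a uniform $X\in C$. A *noisy pattern* is $Y=(X+Z,S)$, with $(Z,S)$ independent of $X$. Given the code and the channel, all samples are independent. We write $X^a$ and $Y^b$ for lists of $a$ clean words and $b$ patterns.

The group $G$ translates the first component of a pattern. We write $Y/V$ for the orbit of $Y$ under a subspace $V$, and $X/V$ for the coset of $X$.

Let $Q_V$ be the law of a pattern of $V$, and $g(V)$ its entropy. If $Y\sim Q_C$, adding a uniform element of $V$ gives $g(C+V)=H(Y/V)+\dim V$. Hence

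$$H(Y\mid Y/V)=\dim V-\big(g(C+V)-g(C)\big). \tag{2}$$

For $C\subseteq V$, the law $Q_V$ is the average of $Q_C$ over $V$-orbits, so

$$D(Q_C\|Q_V)=g(V)-g(C)\in[0,\dim(V/C)]. \tag{3}$$

Since $g(V)=\dim V+H((Z,S)/V)$, submodularity of entropy gives

$$g(V+W)+g(V\cap W)\le g(V)+g(W). \tag{4}$$

Define

$$\kappa(C)=\min_{V\supsetneq C}\frac{g(V)-g(C)}{\dim(V/C)},\qquad \kappa(G)=1,$$

so that $P^*(C)=k/\kappa(C)$. For a fixed number $\kappa\in(0,1]$, define also

$$\tau(C)=\max_{V\supseteq C}\big[\kappa\dim(V/C)-g(V)+g(C)\big]\in[0,N].$$

Thus $\tau(C)=0$ exactly when $\kappa(C)\ge\kappa$.

We use the following case of [8, Theorem 1.8]. If $A,A'$ are independent and identically distributed in $G$, there is a subspace $V$ such that

$$H(A/V)+\big[\dim V-H(A\mid A/V)\big]\le 12\,\big[H(A+A')-H(A)\big]. \tag{5}$$

The left side is twice the entropic Ruzsa distance from $A$ to the uniform law on $V$. Both of its terms are nonnegative. If $A$ lies in a coset of $V_0$, we can take $V\subseteq V_0$, by translating and applying the theorem in $V_0$.

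## 3. SUFFICIENT SAMPLE SIZE

In Sections 3.1–3.3 the channel is fixed and $C$ is a random code with an arbitrary law. Put $\bar k=E\dim C$ and $\bar\tau=E\tau(C)$.

We often use the following fact. If $T$ is independent of a sample $Y$ given $C$, then
$$I(C;Y\mid T)=H(Y\mid T)-H(Y\mid C)\le I(C;Y).$$
In particular, the information in a fresh sample, clean or noisy, decreases as other samples accumulate.

### 3.1. Approximation by a Subspace

**LEMMA 1.** *For every fixed subspace $V$,*
$$H(Y\mid Y/V)\le I(C;Y)+(1-\kappa)\dim V+\kappa\bar k+\bar\tau.$$

PROOF. Conditioning on $C$ lowers the left side by $I(C;Y\mid Y/V)\le I(C;Y)$. Now use (2) and $g(C+V)-g(C)\ge\kappa(\dim V-\dim C)-\tau(C)$. ∎

The next lemma says that a pattern is worth $\kappa$ clean words, up to the dependence between two clean words.

**LEMMA 2.** *If $X_0,X_1$ are clean words and $Y$ is a pattern, then*
$$I(C;Y\mid X_0)\ge\kappa I(C;X_1\mid X_0)-36\,I(X_0;X_1)-\bar\tau.$$

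PROOF. Fix a subspace $V$, and let $\omega_1,\omega_2$ be the two terms on the left of (5) for $A=X_1$. Conditioning on the noise shows that
$$H(Y\mid Y/V)\ge H(X_1\mid X_1/V)=\kappa\big(H(X_1)-\omega_1\big)+(1-\kappa)(\dim V-\omega_2).$$
Since $I(C;X_1)=H(X_1)-\bar k$, Lemma 1 gives

$$I(C;Y)\ge\kappa I(C;X_1)-\omega_1-\omega_2-\bar\tau. \tag{6}$$

To find a good $V$ we use the entropic Balog–Szemerédi–Gowers argument of Tao [12]. Put $H_0=H(X_0)$ and $\Delta=I(X_0;X_1)$. Let $X_1'$ be a conditionally independent copy of $X_1$ given $X_0$ alone. By linearity, $X_0+X_1$ has the law of $X_0$.

Each of the pairs $(X_1,X_1')$ and $(X_0+X_1,X_0+X_1')$ therefore has entropy at most $2H_0$. Each determines $X_1+X_1'$. Together they determine $(X_0,X_1,X_1')$, which has entropy $3H_0-2\Delta$. Submodularity gives $H(X_1+X_1')\le H_0+2\Delta$, so
$$H(X_1+X_1'\mid X_0)-H(X_1\mid X_0)\le3\Delta.$$

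Apply (5) and (6) conditionally on each value of $X_0$, and average. ∎

### 3.2. Exchanging Clean Words for Patterns

Set
$$J(a,b)=H(C\mid X^a,Y^b),\qquad u(a,b)=J(a,b)-J(a+1,b).$$
Both are nonincreasing in each argument, with $0\le J\le N^2$ and $0\le u\le N$.

**LEMMA 3.** *Let $0<\theta<\kappa/72$ and $\sigma=\kappa-72\theta$. Let $B\sim\mathrm{Bin}(n,\sigma)$ and $\Gamma$ be independent, with $\Pr(\Gamma=i)=\theta(1-\theta)^i$ for $i\ge0$. For $t\ge1$ and $b\ge0$,*

$$J(t,b+n)\le E\,J\big(\max(B-\Gamma,1),b\big)+\frac{36N}{\sigma}(1-\theta)^{t-1}+n\bar\tau. \tag{7}$$

PROOF. For $a\ge1$, apply Lemma 2 conditionally on $(X^{a-1},Y^b)$. This gives

$$J(a,b)-J(a,b+1)\ge\kappa u(a,b)-36\big[u(a-1,b)-u(a,b)\big]-\bar\tau. \tag{8}$$

Put $p_i=\theta(1-\theta)^i$ and $\tilde J(a,b)=E\,J(\max(a-\Gamma,1),b)$. Then
$$\tilde u:=\tilde J(a,b)-\tilde J(a+1,b)=\sum_{i<a}p_i\,u(a-i,b).$$
A shift of the index gives
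$$\sum_{i<a}p_i\,u(a-i-1,b)\le\frac{\tilde u}{1-\theta}+p_{a-1}N\le(1+2\theta)\tilde u+p_{a-1}N.$$

Sum (8), taken at $a-i$, with weights $p_i$ over $i<a$. The terms $i\ge a$ of $\tilde J(a,b)-\tilde J(a,b+1)$ are nonnegative, so
$$\tilde J(a,b+1)\le(1-\sigma)\tilde J(a,b)+\sigma\tilde J(a+1,b)+36N\theta(1-\theta)^{a-1}+\bar\tau.$$

Iterating $n$ times yields
$$\tilde J(t,b+n)\le E\tilde J(t+B,b)+36N\theta(1-\theta)^{t-1}\sum_{i<n}(1-\sigma\theta)^i+n\bar\tau.$$
The sum is at most $1/(\sigma\theta)$, and monotonicity of $J$ gives (7). ∎

### 3.3. Removing the Last Clean Words

The left side of (7) still contains $t$ clean words. We now show that clean words carry little information once patterns carry very little.

**LEMMA 4.** *Suppose $\bar\tau=0$, and put $v=I(C;Y)$. For a clean word $X$ and integers $s,\ell\ge1$,*
$$I(C;X\mid Y^s)\le(1-\kappa)^sN+26s\,\big(N/\ell+2^\ell v\big).$$

PROOF. *Step 1: one reduction.* Let $(A,Y)$ be any pair such that $A$ lies in a fixed coset of $V$ and $(A,Y+A)$ has the law of $(A,Y)$. Put $w=I(A;Y)$ and $\gamma=N/\ell+2^\ell w$. We claim that there are subspaces $V_y\subseteq V$ with

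$$H(A/V_Y\mid Y)\le13\gamma,\qquad E\dim V_Y\le H(Y\mid Y/V)+12\gamma. \tag{9}$$

Start a Markov chain at $M_0\sim Y$. Draw $A_i$ from the law of $A$ given $Y=M_{i-1}$, and set $M_i=M_{i-1}+A_i$. The hypothesis makes this chain stationary and reversible.

Put $W_n=A_1+\dots+A_n$ and $e_n=H(W_n\mid M_0)\in[0,N]$. The chain rule gives
$$H(M_0)+\sum_{i\le n} H(A_i)-H(M_0,A_1,\dots,A_n)=nw.$$
Consequently

$$I(M_0;W_n)\le nw,\qquad I(A_1;A_2,\dots,A_n\mid M_0)\le nw. \tag{10}$$

By telescoping, some $n\in\{1,2,4,\dots,2^{\ell-1}\}$ has $e_{2n}-e_n\le N/\ell$. Let $\pi_y$ be the law of $W_n$ given $M_0=y$. By reversibility, given $M_n=y$, the variable $W_{2n}$ is a sum of two independent variables of law $\pi_y$. The average entropy increase in this addition is
$$H(W_{2n}\mid M_n)-e_n\le H(W_{2n})-e_n\le e_{2n}+2nw-e_n\le\gamma.$$

Apply (5) to each $\pi_y$. We obtain $V_y\subseteq V$ with
$$H(W_n/V_{M_0}\mid M_0)\le12\gamma,\qquad E\dim V_{M_0}\le e_n+12\gamma.$$
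Since $M_0$ determines $M_n/V$, we have $e_n=H(M_n\mid M_0)\le H(Y\mid Y/V)$. Also, by (10),
$$H(A_1/V_{M_0}\mid M_0)\le H(A_1/V_{M_0}\mid M_0,A_2,\dots,A_n)+nw\le H(W_n/V_{M_0}\mid M_0)+nw.$$
This proves (9).

*Step 2: iteration.* Start with $V_0=G$ and a constant $T_0$. We construct subspaces $V_i$, determined by $(T_{i-1},Y_i)$, and set $T_i=(T_{i-1},Y_i,X/V_i)$.

Given $T_{i-1}$, the word $X$ lies in a known coset of $V_{i-1}$. Given also $C$ and $X$, the pattern $Y_i$ has law $Q_C$, which is invariant under translation by $X$. Thus Step 1 applies to $(X,Y_i)$ conditionally on $T_{i-1}$, and it defines $V_i$.

We have $I(X;Y_i\mid T_{i-1})\le I(C;Y_i\mid T_{i-1})\le v$. With $\bar\gamma=N/\ell+2^\ell v$, (9) and Lemma 1 therefore give
$$H(X/V_i\mid T_{i-1},Y_i)\le13\bar\gamma,\qquad E\dim V_i-\bar k\le(1-\kappa)(E\dim V_{i-1}-\bar k)+13\bar\gamma.$$

By the chain rule,
$$H(X\mid Y^s)\le13s\bar\gamma+E\dim V_s\le\bar k+(1-\kappa)^sN+26s\bar\gamma.$$
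Subtract $H(X\mid C)=\bar k$. ∎

### 3.4. Exact Identification

**THEOREM 1.** *Fix $\kappa\in(0,1]$. Let $k\le N$, and let $\mathcal N$ be a list of at most $2^{N/\log N}$ additive channels. Call $(C,\nu)$ admissible if $\nu\in\mathcal N$, $\dim C\le k$, and $\kappa(C)\ge\kappa$ on the channel $\nu$. There is a randomized procedure which, for every admissible pair, outputs $C$ from*
$$P=\Big\lceil\frac k\kappa+\frac{2N}{\sqrt{\log N}}\Big\rceil$$
*patterns with probability $1-o(1)$. The error bound depends only on $N$ and $\kappa$.*

PROOF. There are finitely many admissible pairs and deterministic procedures. By the minimax theorem, it suffices to bound the average error for an arbitrary law of the admissible pair $\Theta=(C,\nu)$. Throughout, $N$ is large and constants depend only on $\kappa$. In Steps 1–3 we condition on $\nu$.

*Step 1: the main exchange.* The probability that $a$ clean words fail to span $C$ is at most $2^{k-a}$. Fano's inequality gives $J(a,0)\le2$ for $a\ge k+2\log N$.

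Apply (7) with $b=0$, $\theta=N^{-1/3}$, $t=t_1=\lceil\sqrt N\rceil$, and
$$n=b_1=\lceil(k+N^{3/4})/\sigma\rceil=k/\kappa+O(N^{3/4}).$$
By Hoeffding's inequality and the geometric tail, $B-\Gamma\ge k+2\log N$ except with probability $o(N^{-2})$. Hence

$$J(t_1,b_1)\le3+b_1\bar\tau. \tag{11}$$

This holds for every law on codes of dimension at most $k$. In the present proof $\bar\tau=0$.

*Step 2: a second exchange.* Apply (7) with $b=b_1$, $\theta=\kappa/144$ and $n=\lceil N^{3/4}\rceil$, and put $b_2=b_1+n$. Now $B-\Gamma\ge t_1$ except with probability $o(N^{-2})$. So, for all $t\ge1$,

$$J(t,b_2)\le4+\frac{72N}{\kappa}\Big(1-\frac\kappa{144}\Big)^{t-1}. \tag{12}$$

In particular, $J(0,b_2)\le N+J(1,b_2)=O(N)$.

*Step 3: the last clean words.* Put $b_3=b_2+\lceil N^{3/4}\rceil$. Since the information per pattern is nonincreasing,
$$I(C;Y_{b_3+1}\mid Y^{b_3})=O(N^{1/4}).$$
Apply Lemma 4 conditionally on $Y^{b_3}$, with $\ell=\lfloor\frac12\log N\rfloor$ and $s=\lceil\kappa^{-1}\ln\log N\rceil$. For $b_4=b_3+s$ it gives
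$$u(0,b_4)=O(N\log\log N/\log N).$$
Taking $t=1+\lceil144\kappa^{-1}\ln\log N\rceil$ in (12), we obtain

$$J(0,b_4)\le t\,u(0,b_4)+J(t,b_2)=O\Big(\frac{N(\log\log N)^2}{\log N}\Big). \tag{13}$$

*Step 4: the decision.* Since $H(\nu)\le N/\log N$, the bound (13) also holds for $H(\Theta\mid Y^{b_4})$. Moreover, $P-b_4\ge N/\sqrt{\log N}$. Therefore
$$\delta:=I(\Theta;Y_{P+1}\mid Y^P)=O\big((\log\log N)^2/\sqrt{\log N}\big).$$

Let $Q,Q'$ be the pattern laws of two admissible pairs with different codes, say with $x\in C'\setminus C$. Let $Q^x$ be the translate of $Q$ by $x$. A sample from $Q$ or $Q^x$, chosen by a fair bit, gives $g(C+\langle x\rangle)-g(C)\ge\kappa$ bits about that bit.

This information is at most the total variation distance $\mathrm{TV}(Q,Q^x)$, because the binary entropy satisfies $h(p)\ge2\min(p,1-p)$. Since $Q'$ is invariant under $x$, the triangle inequality gives $\mathrm{TV}(Q,Q')\ge\kappa/2$.

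Let $\bar Q$ be the law of $Y_{P+1}$ given the observed $Y^P$. Output the code of any admissible pair whose pattern law is at distance less than $\kappa/4$ from $\bar Q$, if there is one. The output is correct whenever the true pair has this property. By Pinsker's and Markov's inequalities, it fails to have it with probability at most $16\delta/\kappa^2$. ∎

## 4. NECESSARY SAMPLE SIZE

The best supercode in (1) depends on $C$. Revealing it might therefore disclose much more than the fact that it contains $C$. We show that, for a random code of a suitable nearby dimension, this does not happen.

### 4.1. The Closure of a Code

Fix $\kappa>0$ and put $\varphi(V)=g(V)-\kappa\dim V$. By (4), the minimizers of $\varphi$ among the subspaces containing $U$ are closed under sums. Let $\mathrm{cl}(U)$ be the largest one. This is a standard construction for submodular functions [13]. It has three properties.

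1. *If $U\subseteq U'$, then $\mathrm{cl}(U)\subseteq\mathrm{cl}(U')$.* Indeed, call the closures $V,V'$. Then $\varphi(V\cap V')\ge\varphi(V)$, so (4) gives $\varphi(V+V')\le\varphi(V')$.
2. *If $U\subseteq U'\subseteq\mathrm{cl}(U)$, then $\mathrm{cl}(U')=\mathrm{cl}(U)$.*
3. *We have $g(\mathrm{cl}(U))-g(U)\le\kappa\dim(\mathrm{cl}(U)/U)$. If $\mathrm{cl}(U)=U\ne G$, then $\kappa(U)>\kappa$.*

The last two follow directly from the definition.

Let $x_1,\dots,x_N$ be a uniformly random ordered basis of $G$. The span $C_j$ of $x_1,\dots,x_j$ is a uniformly random code of dimension $j$. Put
$$V_j=\mathrm{cl}(C_j),\qquad r_j=\dim V_j-j,\qquad m=\lceil\log N\rceil.$$
Let $\Phi_j(V)$ be the number of $j$-dimensional codes with closure $V$.

**LEMMA 5.** *Fix $R<1$, and let $j_0+m^3\le RN$. There are an integer $j\in(j_0,j_0+m^3]$ and a function $\zeta\ge0$ of $V_j$ such that, uniformly in the channel,*
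$$\log\Phi_j(V_j)\ge(1-\zeta)\,j\,r_j,\qquad E\zeta=O(1/\log N),\qquad \Pr(r_{j_0}>0,\ r_j=0)=o(1).$$

PROOF. For $j\ge m$, put $A=V_{j-m}+C_j$ and $q_j=\dim A-j\le r_j$. We first show that

$$\log\Phi_j(V)\ge j\big(E[q_j\mid V_j=V]-2/m\big). \tag{14}$$

Condition on $V_j=V$. Then $(x_1,\dots,x_j)$ is exchangeable and uniform on a set of at most $\Phi_j(V)2^{j^2}$ tuples. By exchangeability, the entropies $H(x_i\mid x_1,\dots,x_{i-1})$ are nonincreasing. Hence, under this conditioning,

$$\log\Phi_j(V)+j^2\ge\frac jm\,H(x_{j-m+1},\dots,x_j\mid x_1,\dots,x_{j-m}). \tag{15}$$

Since $\dim(A/V_{j-m})\le m\le\dim(A/C_{j-m})$, there is a subspace $K$ with $C_{j-m}\subseteq K\subseteq V_{j-m}$ and $\dim(A/K)=m$. Replace the last $m$ vectors by any vectors of $A$ that form a basis modulo $K$. The new span $C'$ has dimension $j$, and $V_{j-m}+C'=A$. Properties 1 and 2 give $\mathrm{cl}(C')=\mathrm{cl}(A)=V$.

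The number of such replacements is
$$2^{m\dim A}\prod_{i=1}^m(1-2^{-i})\ge2^{m(j+q_j)-2}.$$
So the conditional entropy in (15) is at least $m(j+E[q_j\mid V_j=V])-2$. This proves (14).

Now let $j$ run over the $m^2$ values $j_0+m,j_0+2m,\dots,j_0+m^3$. Always $q_j\ge r_{j-m}-m$. If $r_{j-m}\le\sqrt N$, the $m$ new vectors are independent modulo $V_{j-m}$ except with probability $2^{-\Omega(N)}$, and then $q_j=r_{j-m}$. Thus, outside an event of probability $2^{-\Omega(N)}$,
$$r_j\ge q_j\ge(1-m/\sqrt N)\,r_{j-m}$$
for all these $j$. In particular, a positive $r_j$ stays positive.

Put $\xi_j=1-q_j/r_j$, with $\xi_j=0$ if $r_j=0$. Outside the same event, if $r_{j-m}>0$, then
$$\xi_j\le\ln(r_j/q_j)\le\ln(r_j/r_{j-m})+2m/\sqrt N.$$
Telescoping gives $\sum_j\xi_j\le\ln N+2$ for large $N$. So some $j$ has $E\xi_j=O(1/\log N)$. Take $\zeta=E[\xi_j\mid V_j]+2/m$ and use (14). The case $r_j=0$ is trivial. ∎

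### 4.2. The Threshold

Fix any sequence of additive channels, one for each $N$, known to the receiver. For $0<R<1$, let $\alpha^*(R)$ be the infimum of the $\alpha$ for which $\lfloor\alpha N\rfloor$ patterns identify $C_{\lfloor RN\rfloor}$ with probability tending to 1. Following the use of limits in probability by Verdú and Han [14], define
$$\mu(R)=\inf\big\{\alpha:\ \Pr\big(P^*(C_{\lfloor RN\rfloor})\le\alpha N\big)\to1\big\}.$$
Either quantity may be infinite.

**THEOREM 2.** *For every sequence of additive channels and all $0<R'<R<1$,*
$$\mu(R')\le\alpha^*(R)\le\mu(R).$$
*Thus $\mu$ is nondecreasing, and $\alpha^*(R)=\mu(R)$ wherever $\mu$ is left-continuous, hence at all but countably many rates.*

PROOF. Let $\alpha>\mu(R)$, and note that $\mu(R)\ge R$. With probability tending to 1, $\kappa(C_{\lfloor RN\rfloor})\ge R/\alpha$. Theorem 1 then identifies the code from $\alpha N+o(N)$ patterns. This proves the upper bound.

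For the lower bound, let $0<\alpha<\alpha'<\mu(R')$. Put
$$\kappa=R'/\alpha',\quad P=\lfloor\alpha N\rfloor,\quad j_0=\lfloor R'N\rfloor,\quad k=\lfloor RN\rfloor,$$
and take $j$ from Lemma 5.

*Step 1: dimension $j$.* Condition on $C_j$, with $r=r_j\ge1$, and consider
$$\Lambda=\sum_{i\le P}\log\frac{Q_{C_j}(Y_i)}{Q_{V_j}(Y_i)}.$$
Each summand has mean at most $\kappa r$, by (3) and Property 3. It is at most $r$, and it is below $-t$ with probability at most $2^{-t}$. Its variance is therefore $O(r^2)$. Chebyshev's inequality gives $\Lambda\le(P\kappa+N^{2/3})r$ with probability $1-o(1)$.

Given $V_j$, the code is uniform among $\Phi_j(V_j)$ possibilities. Change the law of the patterns to $Q_{V_j}$. For any procedure, the probability that it is correct and that $\Lambda$ obeys the bound above is at most
$$\frac{2^{(P\kappa+N^{2/3})r}}{\Phi_j(V_j)}\le2^{r(P\kappa+N^{2/3}-(1-\zeta)j)}.$$
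Since $\alpha\kappa<R'$ and $\zeta\to0$ in probability, every procedure satisfies

$$\Pr(\text{output}=C_j,\ r_j\ge1)=o(1). \tag{16}$$

*Step 2: dimension $k$.* Consider any procedure for $C_k$. Given patterns of $C_j$, let $W$ be the span of $k-j$ independently drawn uniform vectors. Add an independent uniform element of $W$ to each pattern, and run the procedure.

Let $p$ be the probability that it outputs $C_j+W$, conditionally on $C_j$ and the original patterns. The law of $C_j+W$ is within $o(1)$ of that of $C_k$. So the success probability for $C_k$ is $Ep+o(1)$.

Repeat this independently $n=\lceil2/(1-R)\rceil$ times on the same patterns, and intersect the outputs. A fixed vector outside $C_j$ belongs to $C_j+W$ with probability at most $2^{k-N}$. Hence the $n$ spaces $C_j+W$ intersect in $C_j$, except with probability at most $2^{-N}$.

By (16), $E[p^n\mathbf 1_{r_j\ge1}]=o(1)$, and Jensen's inequality gives $E[p\,\mathbf 1_{r_j\ge1}]=o(1)$. By Lemma 5 and Property 3,
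$$Ep\le\Pr(r_{j_0}=0)+o(1)\le\Pr\big(P^*(C_{j_0})\le\alpha'N\big)+o(1).$$
The right side does not tend to 1, because $\alpha'<\mu(R')$. ∎

### 4.3. The Residual Entropy

**THEOREM 3.** *Fix $0<R<1$ and $\alpha\ge R$. Put $k=\lfloor RN\rfloor$ and $P=\lfloor\alpha N\rfloor$. If $C$ is a uniformly random code of dimension $k$, then, uniformly over additive channels,*

$$H(C\mid Y^P)=E\max_{V\supseteq C}\Big[k\dim(V/C)-P\big(g(V)-g(C)\big)\Big]+o(N^2). \tag{17}$$

*For every other law on codes of dimension $k$, (17) holds with $\le$ in place of equality.*

PROOF. Take $\kappa=R/\alpha$. The maximum in (17) is $P\tau(C)+O(N)$. Each sample carries at most $N$ bits about $C$, so (11) gives, for every law,
$$J(0,P)\le J(t_1,b_1)+N\big(t_1+|b_1-P|\big)\le P\bar\tau+O(N^{7/4}).$$

For the lower bound, apply Lemma 5 with $j_0=k-m^3$. Let $\mathcal H_i$ be the entropy of $C_i$ given $P$ of its patterns. By (3), the patterns carry at most $P\,E[g(V_j)-g(C_j)]$ bits about $C_j$ once $V_j$ is known. Thus
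$$\mathcal H_j\ge E\log\Phi_j(V_j)-P\,E[g(V_j)-g(C_j)]\ge P\,E\tau(C_j)-o(N^2).$$

It remains to pass from $j$ to $k$. We have $\tau(U)=\varphi(U)-\min_{V\supseteq U}\varphi(V)$, and each term changes by at most 1 when a vector is added to $U$. Hence $|\tau(C_k)-\tau(C_j)|\le2m^3$.

Patterns of $C_k$ can be simulated from patterns of $C_j$ and the vectors $x_{j+1},\dots,x_k$. These vectors have entropy at most $Nm^3$, and also $H(C_j\mid C_k)\le Nm^3$. Therefore $\mathcal H_j\le\mathcal H_k+2Nm^3$, which completes the proof. ∎

## 5. EXAMPLES

In this section $S$ is constant, $0<\varepsilon<1/2$, and $h$ is the binary entropy. Let $F_V=H(Z\mid Z/V)$ be the entropy of a word of $V$ given its noisy version. For $C\subseteq V$,

$$g(V)-g(C)=\dim(V/C)-F_V+F_C. \tag{18}$$

### 5.1. The Binary Symmetric Channel

Let $\varepsilon<\varepsilon'<1/2$ and $\eta=h(\varepsilon)/h(\varepsilon')$. Lemma 6, in the Appendix, shows that $F_V(\varepsilon)\le\eta F_V(\varepsilon')$. By (3) and (18), $F_V(\varepsilon')\le\dim(V/C)+F_C(\varepsilon')$. Hence, on the BSC with error probability $\varepsilon$, every code satisfies

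$$\kappa(C)\ge1-\eta\big(1+F_C(\varepsilon')\big). \tag{19}$$

Suppose $C$ corrects $(\varepsilon+2\gamma)N$ errors, with $\gamma>0$ fixed. This is the setting of [1] with a margin. Hoeffding's and Fano's inequalities give $F_C(\varepsilon+\gamma)=o(1)$. So $O(N)$ patterns identify $C$ exactly.

For a random code of rate $R<1-h(\varepsilon)$, the random coding bound [15] and Fano's inequality give $EF_C(\varepsilon')=o(1)$ whenever $h(\varepsilon')<1-R$. Use (19), and take $V=G$ in (18) for the reverse bound. Then $\kappa(C)\to1-h(\varepsilon)/(1-R)$ in probability, and
$$\alpha^*(R)=\frac{R(1-R)}{1-R-h(\varepsilon)}.$$
On this channel the lower bound of [4] is attained.

### 5.2. Noise on Part of the Word

Let the BSC act only on a set $T$ of $\lfloor\beta N\rfloor$ positions, where $0<\beta<1-R$. With high probability, a random code of rate $R$ meets $\mathbb F_2^T$ trivially, and then $F_C=0$.

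The noise is determined by $Z/V$ and its values on an information set of $V\cap\mathbb F_2^T$. Hence
$$F_V\le h(\varepsilon)\dim(V\cap\mathbb F_2^T)\le h(\varepsilon)\dim(V/C),$$
with equality for $V=C+\mathbb F_2^T$. Therefore $\alpha^*(R)=R/(1-h(\varepsilon))$. This is strictly larger than the value $R(1-R)/(1-R-\beta h(\varepsilon))$ given by $V=G$.

### 5.3. Codes Above Capacity

On the BSC, $\kappa(C'\oplus C'')\ge\min(\kappa(C'),\kappa(C''))$. Indeed, given a supercode $V$, let $V'$ be its intersection with the first block and $V''$ its projection on the second. Then $\dim V=\dim V'+\dim V''$, and the chain rule gives
$$H(Y\mid Y/V)\le H(Y''\mid Y''/V'')+H(Y'\mid Y'/V').$$
The claim follows from (2).

Every fixed code $C_0$ has $\kappa(C_0)>0$, since convolution with the noise is invertible. Theorem 1 therefore identifies any coordinate permutation of $C_0\oplus\dots\oplus C_0$ from $O(N)$ patterns. This holds even when the rate exceeds capacity, and the procedure is not told that the code is a direct sum.

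## 6. CONCLUSIONS

On any additive channel, and for fixed $\kappa>0$, a noisy pattern is worth at least $\kappa$ clean words for identifying a code with $\kappa(C)\ge\kappa$, up to $o(N)$ extra patterns. For random codes this exchange rate is exact in the sense of Theorem 2, and the same supercodes determine the residual entropy.

The converse concerns the random ensemble; a small known family of codes may need far fewer patterns. The results do not determine the sample size when $k=o(N)$ or when $\kappa(C)$ tends to zero. Finally, the procedure of Theorem 1 comes from a minimax argument, and no efficient implementation is claimed.

## APPENDIX

We prove the inequality used in Section 5.1. A different sharp bound on $F_V$, in terms of bit error probabilities, is due to Wu [16].

**LEMMA 6.** *On the BSC, $F_V(\varepsilon)$ is a convex function of $h(\varepsilon)$, for every linear code $V$. In particular, $F_V(\varepsilon)/h(\varepsilon)$ is nondecreasing on $(0,1/2)$.*

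PROOF. Use natural logarithms. Put $\rho=1-2\varepsilon$, $\lambda=(1-\varepsilon)/\varepsilon$ and $f=H(Z/V)=Nh-F_V$. Since $F_V(0)=0$, it suffices to show that $f'/h'$ is nonincreasing.

Let $p(z)=\Pr(Z\in z+V)$, and let $\mathbf e_1,\dots,\mathbf e_N$ be the unit vectors. Then
$$\rho\,\partial_\varepsilon p(z)=\sum_j\big(p(z+\mathbf e_j)-p(z)\big).$$
Put $L_i(z)=p(z+\mathbf e_i)/p(z)$, so that $EL_i(Z)=1$, and put $D_i=E[L_i\ln L_i]$. Differentiation gives
$$\rho f'=\sum_{i=1}^N D_i,\qquad \rho h'=D_0:=\rho\ln\lambda.$$

Fix $i$, and write $L=L_i(Z)$ and $L^{(j)}=L_i(Z+\mathbf e_j)$. A second differentiation, with a change of the summation variable, gives

$$-\rho D_i'=\sum_jE\big[L^{(j)}-L-L\ln(L^{(j)}/L)\big]. \tag{20}$$

Fix all coordinates except the $j$th. Let $a,b$ be the values of $L_i$ at $z_j=0,1$, and write $b/a=e^{2x}$. The conditional mean of the $j$th term in (20) is $\psi(x)(\sqrt b-\sqrt a)^2$, where
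$$\psi(x)=\frac{x\sinh x-\rho(x\cosh x-\sinh x)}{\cosh x-1},\qquad\psi(0)=2.$$
Its derivative is
$$\psi'(x)=\frac{(\sinh x-x)(\cosh x-1-\rho\sinh x)}{(\cosh x-1)^2}.$$
Thus $\psi$, which is positive, has its minimum where $\tanh(x/2)=\rho$, that is, at $x=\ln\lambda$.

The logarithmic Sobolev inequality for the Bernoulli product measure [17] states that, for positive $L$ with mean 1,
$$E[L\ln L]\le c\sum_jE\big(\sqrt{L^{(j)}}-\sqrt L\big)^2,\qquad c=\frac{\varepsilon(1-\varepsilon)\ln\lambda}{\rho}.$$
Hence $-\rho D_i'\ge\psi(\ln\lambda)D_i/c$.

For $N=1$ and $V=\{0\}$ we have $(a,b)=(1/\lambda,\lambda)$, and both estimates are equalities. This says that $-\rho D_0'=\psi(\ln\lambda)D_0/c$. So each $D_i/D_0$ is nonincreasing, and so is their sum $f'/h'$. ∎

## REFERENCES

1. S. Rampone, Linear codes interpolation from noisy patterns by means of a vector quantization process, *Computers Math. Applic.* **30** (11), 91–106 (1995).
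2. A. Valembois, Detection and recognition of a binary linear code, *Discrete Appl. Math.* **111**, 199–218 (2001).
3. K. Carrier and J.-P. Tillich, Identifying an unknown code by partial Gaussian elimination, *Des. Codes Cryptogr.* **87** (2019).
4. M. Cluzeau and J.-P. Tillich, On the code reverse engineering problem, In *Proc. IEEE ISIT*, pp. 634–638, (2008).
5. P. Singh, P. Krishnan and A. Yardi, Blind identification of channel codes: A subspace-coding approach, arXiv:2601.15903 (2026).
6. Y. Dodis, Y.T. Kalai and S. Lovett, On cryptography with auxiliary input, In *Proc. ACM STOC*, (2009).
7. A. Chen, A. De and A. Vijayaraghavan, Learning a mixture of two subspaces over finite fields, arXiv:2010.02841 (2020).
8. W.T. Gowers, B. Green, F. Manners and T. Tao, On a conjecture of Marton, *Ann. of Math.* **201** (2025); arXiv:2311.05762.
9. E. Abbe, C. Sandon, V. Shashkov and M. Viazovska, Polynomial Freiman–Ruzsa, Reed–Muller codes and Shannon capacity, preprint (2024).
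10. J. Körner and K. Marton, Comparison of two noisy channels, In *Topics in Information Theory*, North-Holland, (1977).
11. A. Montanari, Estimating random variables from random sparse observations, *European Trans. Telecommun.* **19** (2008).
12. T. Tao, Sumset and inverse sumset theory for Shannon entropy, *Combin. Probab. Comput.* **19**, 603–639 (2010).
13. S. Fujishige, *Submodular Functions and Optimization*, Second edition, Elsevier, (2005).
14. S. Verdú and T.S. Han, A general formula for channel capacity, *IEEE Trans. on Inf. Theory* **40**, 1147–1157 (1994).
15. R.G. Gallager, *Information Theory and Reliable Communication*, Wiley, (1968).
16. Y. Wu, Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey, arXiv:2608.22837 (2026).
17. P. Diaconis and L. Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, *Ann. Appl. Probab.* **6**, 695–750 (1996).
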